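# Storage versus Bandwidth in Multimodal Remote Inference: A Sharp Threshold at Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a remote inference system in which $M$ modalities share one channel and the inference error is a general function of the Age of Information (AoI) vector. The known optimal policy is a table of size exponential in $M$. We ask how much extra bandwidth this table is worth, and show that the answer is exactly a factor of two. With twice the bandwidth, a cyclic schedule whose period is about one round of transmissions matches the optimal policy. For a non-decreasing error and equal feature sizes, it occupies $2M\log M$ bits. With any fixed bandwidth factor $s<2$, every policy representation needs $2^{\Omega(M)}$ bits to do the same. In this regime, the worst-case excess error of the best $B$-bit representation is of order $M\log M/B$ over an exponentially wide range of $B$. On the original channel with unit transmission times, we also find the leading constant, which is 1.

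## I. Introduction

In remote inference, a predictor combines features from several sensors, such as cameras, LiDAR, and microphones. The sensors compete for a channel, so their features have different ages. Because the modalities complement one another, the inference error is a joint function $L(\boldsymbol\Delta)$ of all the ages.

Zhang, Sun, and Ji [1] solved the resulting scheduling problem. Their optimal switching-type policy (OPT-ST) stores up to $2M(M-1)K^{M-2}$ parameters, where $K$ is the maximum AoI. They also proposed two smaller policies, which raised the error by 23.3% and 38.6% in their five-modality experiment. A designer who can accept neither the table nor the loss may instead pay with bandwidth. This leads to our question:

*How much extra bandwidth does a compact policy need in order to match the optimal policy for every inference error function?*

Our main contributions are as follows. Logarithms are to base 2.

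- **A factor of two suffices** (Theorem 1). One half of the bandwidth replays a short segment of the optimal schedule, while the other half prepares the next replay. This works for all $M$, all error functions, and heterogeneous transmission times. Feature buffers are needed only for non-monotonic errors.
- **No smaller factor suffices** (Theorem 2). For $s<2$ and large $M$, matching OPT-ST requires more than $2^{(2-s)^2M/250}$ bits, even for non-decreasing errors. The bound is unconditional and covers tables, neural networks, and randomized programs. For fixed $s$, we determine the storage–error tradeoff up to a constant factor.
- **Sharp bounds hold on the original channel** (Theorems 3 and 4). We find the exact asymptotic tradeoff. We also show that, for every fixed $M\ge3$, the table size of OPT-ST is optimal up to a constant factor.

**Table I. Bits needed to match OPT-ST (unit transmission times).**

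| Channel | Error function | Necessary | Sufficient |
|---|---|---|---|
| Model of [1], fixed $M\ge3$ | General | $\Omega(K^{M-2}\log K)$ | $\mathcal O(K^{M-2}\log K)$ [1] |
| Fixed $1<s<2$ | Non-decreasing | $2^{\Omega(M)}$ | $2^{\mathcal O(M\log M)}$ |
| $s=2$ | Non-decreasing | $\lfloor M/4\rfloor$ | $2M\log M$ |
| $s=2$, with buffers | General | $\lfloor M/4\rfloor$ | $\mathcal O(M\log(MK))$ |

The lower bounds in the last three rows hold for $K\ge M$.

## II. Related Work

**AoI-vector functions.** Shisher and Sun [2] studied inference errors that are non-monotonic in AoI and allowed the transmitter to select features from a buffer. Joint functions of several ages were studied in [1], [3]. Both papers give a compact optimal policy for two sources. For more sources, [1] gives an exponential-size optimal policy, and [3] approximates the error by scalar AoI functions.

**Cyclic schedules.** For sums of AoI penalties, an optimal schedule is a minimum-mean cycle in a large graph [4], [5]. Scalable cyclic schedulers for weighted AoI appear in [6]. For periodic maintenance with separable payoffs, Klaška *et al.* [7] showed that near-optimal cycles have no polynomial length bound unless NP = PSPACE. Their bound is conditional and gives the schedule no additional resources.

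**Resource augmentation.** Comparing a simple scheduler on a faster machine with an optimal scheduler on the original machine is a standard method, developed by Kalyanasundaram and Pruhs [8]. There, speed compensates for not knowing the future. Here, it compensates for limited storage.

The closest construction is due to Feng, Gong, and Zhang [9]. For summed AoI in MIMO broadcast, they select a segment of a length-$H$ trace and restore its initial state at bounded cost, obtaining a periodic schedule with gap $\mathcal O(1/H)$. Our upper bound shares this segment-and-restore idea. We run the restoration concurrently with the segment and show that its cost disappears at bandwidth two for every AoI-vector function. Our main technical contribution is the converse. We are not aware of an earlier bandwidth threshold of this kind.

## III. System Model and Problem Formulation

### A. Benchmark System

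The benchmark is the model of [1]. Time is slotted, and each of $M\ge2$ modalities produces a feature in every slot. The channel is reliable, non-preemptive, and never idle. Sending the newest feature of modality $m$ takes $T_m\in\mathbb N_+$ slots. Write
$$R=\sum_m T_m,\qquad T_{\max}=\max_m T_m .$$

We measure the AoI $\Delta_m(t)$ from the time at which the feature became available at the transmitter. Fixed preprocessing delays only shift the arguments of $L$, so this loses no generality. After normalization, $L:\mathbb N_+^M\to[0,1]$ satisfies $L(\boldsymbol\delta)=L(\boldsymbol\delta\wedge K)$, where $\wedge$ is the componentwise minimum. The error of a policy $\pi$ is
$$\bar L_\pi=\limsup_{U\to\infty}\frac1U\,\mathbb E_\pi\sum_{t=0}^{U-1}L(\boldsymbol\Delta(t)).$$

A deterministic stationary optimal policy exists, and its value $\bar L_{\rm opt}$ does not depend on the initial state [1, Lemmas 2–3 and Theorem 1]. Its trajectory is eventually periodic. Throughout, $\bar L_{\rm opt}$ refers to this benchmark.

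### B. Bandwidth and Storage

A feature of modality $m$ consists of $T_m$ units of data.

**Definition 1.** A *schedule of bandwidth $s$* sends at most $s$ units in each slot $[t,t+1)$, divided arbitrarily among features available by time $t$. At each time, it also selects which fully received feature of each modality the predictor uses. It may be randomized. It is *unbuffered* if every transmission starts with the newest feature and the predictor always uses the freshest received features.

We fix the initial state. Since the dynamics are deterministic, every signal-agnostic policy with AoI feedback then determines a schedule.

**Definition 2.** A *$B$-bit policy class* is a set $\mathcal C$ of at most $2^B$ schedules. It may depend on $M$, $K$, $s$, and the $T_m$, but not on $L$.

Thus, $B$ counts everything the scheduler retains about $L$. Its computation time and working memory are unlimited.

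**Objective.** When all modalities have a common transmission time $T$, define the worst-case excess error
$$G(B,s)=\sup_K\ \inf_{\mathcal C}\ \sup_{L\text{ non-decreasing}}\ \min_{\pi\in\mathcal C}\big(\bar L_\pi-\bar L_{\rm opt}\big),$$
where $\mathcal C$ ranges over $B$-bit classes of bandwidth $s$. Constant functions $L$ show that $G\ge0$.

## IV. Achievability: Replay-and-Prefetch Policy

**Theorem 1.** *Let $1\le s\le2$, and let $P_0\ge R$ be an integer. For every $L$, there is a periodic schedule $\pi$ of bandwidth $s$ and period less than $P_0+T_{\max}$ such that*
$$\bar L_\pi\le\bar L_{\rm opt}+\frac{\lceil(2-s)R\rceil}{P_0}.\tag{1}$$
*If $L$ is non-decreasing, $\pi$ can be unbuffered. In particular, at $s=2$, a period less than $R+T_{\max}$ gives $\bar L_\pi\le\bar L_{\rm opt}$.*

*Proof sketch.* Some short segment of the optimal trajectory has average error at most $\bar L_{\rm opt}$. To repeat it, we must recreate its initial AoI vector. This takes one feature per modality, sent from oldest to newest, however large the ages are. The spare bandwidth carries these features during the preceding replay. Appendix A gives the complete proof. ∎

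**Remark 1.** At $s=2$, the policy uses two non-preemptive copies of the original channel. One repeats a short sequence, and the other runs round-robin. With equal feature sizes, a single non-preemptive channel of twice the speed can alternate between the two.

**Complexity analysis.** Let all $T_m=T$ and $P_0=nT$, where $n\ge M$. For non-decreasing $L$, the policy is specified by $n$ replay indices and $M$ prefetch indices. Hence, for $B\ge2M\log M$,
$$G(B,s)\le\frac{\lceil(2-s)M\rceil}{\lfloor B/\log M\rfloor-M}.\tag{2}$$
In particular, $G(2M\log M,2)=0$.

A general $L$ requires $M$ further integers, each at most $\max\{K,R\}$. For example, let $M=4$, $K=50$, and $T=1$, where the bound in [1] is 60,000 parameters. At $s=2$, our policy needs 40 bits, or 16 bits if $L$ is non-decreasing.

**Remark 2.** At $s=2$, the size $2M\log M$ is optimal up to a logarithmic factor. Let $T=1$ and $k=\lfloor M/4\rfloor\ge1$. For each set $A$ of $k$ modalities, $L_A=\mathbf 1\{\max_{m\in A}\delta_m>k\}$ has $\bar L_{\rm opt}=0$. At any time $t\ge k$, at most $2k$ modalities have AoI at most $k$. One schedule therefore attains zero error for at most $\binom{2k}{k}$ sets $A$, so $2^B\ge\binom Mk/\binom{2k}k\ge2^k$.

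Any positive amount of spare bandwidth already removes the dependence on $K$.

**Proposition 1.** *Let $s>1$ and $H=\lceil M/(s-1)\rceil$. Then $G(B,s)=0$ whenever $B\ge(H^{M+1}+1)\log M$.*

The proof is in Appendix B.

## V. Converse: Bandwidth Below Two

**Theorem 2.** *Fix $s\in[1,2)$ and let $\gamma=(2-s)^2/250$. There is $M_0(s)$ such that, for all $M\ge M_0(s)$, every common transmission time $T$, and $M\log M\le B\le2^{\gamma M}$,*
$$G(B,s)\ge\gamma\,\frac{M\log M}{B}.\tag{3}$$

*Proof sketch.* We draw a long random cyclic sequence $w$ of modalities, and let the error vanish only when the ages are nearly as small as at some position of $w$. The proof has three parts. First, a schedule with few errors cannot jump between distant positions, since serving two almost disjoint sets of modalities needs bandwidth close to two. Second, it cannot linger or move backward for long, since this needs bandwidth growing like $\log M$. Finally, it must therefore reproduce a long portion of $w$, which a $B$-bit class is unlikely to do. Appendix C gives the complete proof. ∎

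For fixed $s<2$ and $3M\log M\le B\le2^{\gamma M}$, Eqs. (2) and (3) give
$$G(B,s)=\Theta_s\!\left(\frac{M\log M}{B}\right),\qquad\text{whereas}\qquad G(B,2)=0.$$
Thus, two is the smallest constant bandwidth factor at which subexponential storage can match OPT-ST.

**Remark 3.** The functions in the proof are true inference errors. Each is $\{0,1\}$-valued and vanishes exactly when at least one of finitely many conditions holds, each of the form "$\delta_m\le d_m$ for all $m\in A$."

To realize such a function, we use the secret-sharing construction of [10]. Let the targets $Y_t$ be independent fair bits. For each $t$ and each condition, independently split $Y_t$ into uniform XOR shares, one per $m\in A$. Include share $m$ in the features of modality $m$ at times $t-d_m,\dots,t$. The resulting process is stationary. The features in use determine $Y_t$ if some condition holds and are independent of $Y_t$ otherwise. The minimum logarithmic loss, in bits, is therefore $L$.

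## VI. Sharp Bounds on the Original Channel

**Theorem 3.** *Let $T=1$. If $M\to\infty$, $B/(M\log M)\to\infty$, and $\log B=o(M\log M)$, then*
$$G(B,1)=(1+o(1))\,\frac{M\log M}{B}.$$

*Proof sketch.* Without spare bandwidth, one error-free time can force almost all of the preceding $M$ transmissions. Leaving the prescribed sequence then costs almost $M$ errors. See Appendix D. ∎

The next result applies even when the number of modalities is small.

**Theorem 4.** *Consider the benchmark system with $T=1$, $M\ge3$, and $q=\lfloor(K-2)/(M-1)\rfloor\ge2$. A class of benchmark policies that contains an optimal policy for every $L$ needs*
$$B\ge Mq^{M-3}\log\big((q-1)!\big)=\Omega_M(K^{M-2}\log K)$$
*bits.*

*Proof sketch.* The switching states contain a de Bruijn-type graph. Each of its Hamiltonian cycles is the unique optimal cycle for some $L$. See Appendix E. ∎

OPT-ST stores one of $(M-1)K$ decisions at each of at most $M(M-1)K^{M-2}$ states. For fixed $M$, its size is therefore order-optimal.

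## VII. Conclusion

We showed that the exponential table of the optimal multimodal scheduler is worth exactly a factor of two in bandwidth. Below this threshold, the worst-case excess error decays only inversely with storage over an exponentially wide range.

Several questions remain. Eqs. (2) and (3) place the dependence on $s$ between $(2-s)^2$ and $2-s$, and the constant $M_0(s)$ in our converse is large. For unequal feature sizes, we have not treated a single faster channel that forbids preemption. Finally, our results concern storing a policy rather than computing it efficiently.

## Appendix A: Proof of Theorem 1

Extend an optimal cycle periodically to all integer times. Call this the *reference trajectory*, and let $\boldsymbol a(t)$ be its untruncated AoI vector. Set $a_m(t)=\infty$ if modality $m$ is never sent.

**Choice of a segment.** Starting at a delivery time, cut the trajectory into consecutive segments. End each segment at the first delivery time at least $P_0$ slots after its start. The lengths lie in $[P_0,P_0+T_{\max})$. By periodicity, the segments have finitely many distinct average errors. Their long-run weighted average is $\bar L_{\rm opt}$, so some segment $[u,u+P)$ has total error at most $P\bar L_{\rm opt}$.

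Relabel the modalities so that $a_1(u)\le\dots\le a_M(u)$, and put $\hat a_m=a_m(u)\wedge\max\{K,R\}$. If $a_m(u)$ is finite, the latest transmissions of modalities $1,\dots,m$ occupy disjoint parts of $[u-a_m(u),u)$. Therefore, in all cases,
$$Q_m:=T_1+\dots+T_m\le\min\{\hat a_m,R\}.\tag{4}$$

**The schedule.** Let $y=\lceil(2-s)R\rceil\le R\le P$. In each period $[v,v+P)$, do the following.

1. *Replay.* During the first $P-y$ slots, copy the transmissions of the segment, shifted by $v-u$. This uses one unit per slot.
2. *Prefetch.* For $m=M,\dots,1$, send the feature of modality $m$ that becomes available at time $v+P-\hat a_m$. Pack these transmissions, in this order, as late as possible into the remaining capacity of the period.

For $x\le R$, the last $x$ slots have remaining capacity
$$(s-1)x+\min\{x,y\}\ge x.$$
Hence, the prefetch of modality $m$ lies within the last $Q_m$ slots. By Eq. (4), its feature is available by then. The finitely many initial periods that refer to negative times do not affect the average.

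**The error.** At each period boundary, the predictor adopts the prefetched features. Within the period, it adopts replayed features on arrival. After the initial periods,
$$\boldsymbol\Delta(v+t)\wedge K=\boldsymbol a(u+t)\wedge K,\qquad 0\le t<P-y.$$
Since $0\le L\le1$, one period costs at most $P\bar L_{\rm opt}+y$. This proves Eq. (1).

If $L$ is non-decreasing, start each prefetch with the newest feature and always use the freshest received features. These changes cannot increase any AoI. ∎

## Appendix B: Proof of Proposition 1

Cut $H$ full periods of the reference trajectory into segments of $H$ transmissions. Label each endpoint $u$ by $\boldsymbol a(u)\wedge HT$. Finite ages at delivery times are positive multiples of $T$, so there are at most $H^M$ labels.

The segments form a closed walk on the labels, which decomposes into simple cycles. One of these cycles has average error at most $\bar L_{\rm opt}$, and it contains at most $H^{M+1}$ transmissions. Repeat it using bandwidth one. Within each segment, use the spare $(s-1)HT\ge MT$ units to send a new feature of every modality in a fixed order.

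At the end of a segment, every AoI is at most $HT$. If coordinate $m$ of the label is smaller than $HT$, the segment itself contains the corresponding transmission. Thus, the actual AoI vector is at most the label, which is at most the reference vector at the start of the next segment. By monotonicity, each subsequent segment costs no more than it does on the reference trajectory.

There are at most $M^{H^{M+1}+1}$ transmission sequences of the required length. ∎

## Appendix C: Proof of Theorem 2

Fix a $B$-bit class $\mathcal C$ for $K=MT$. Put
$$\theta=2-s,\qquad h=\lfloor\theta M/12\rfloor,\qquad J=\lceil4/\theta\rceil,$$
$$D=\lfloor\theta h/4\rfloor-2,\qquad n=\lceil5B/\log M\rceil\ge5M,\qquad N=Jn.$$
All estimates below are for $M$ large in terms of $\theta$, uniformly in $B$ and $T$.

**The random sequence.** Choose modalities $w_1,\dots,w_N$ in turn, with indices taken modulo $N$. Choose each uniformly among the modalities not already used at cyclic distance less than $2h$. At most $4h\le M/3$ modalities are excluded. Consequently:

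- **(a)** any $2h$ cyclically consecutive entries are distinct;
- **(b)** given all earlier choices, each value of the next entry has probability at most $3/(2M)$.

Call $w$ *spread* if any two disjoint cyclic intervals of length $h$ share at most $\theta h/2$ modalities.

Fix two such intervals. Each shared modality corresponds to an entry that repeats one chosen earlier in the other interval. By (b), each of the $2h$ entries does so with conditional probability at most $3h/(2M)\le\theta/8$. The number shared is therefore stochastically dominated by $\mathrm{Bin}(2h,\theta/8)$.

For large $M$, we have $N\le B\le2^{\theta^2M/250}$. The Chernoff and union bounds give
$$\mathbb P(w\text{ is not spread})\le N^2e^{-\theta h/12}\le e^{\theta^2M/180-\theta^2M/144+1}\le\tfrac12 .$$

**The error function.** Set $L_w(\boldsymbol\delta)=0$ if there is an index $i$ such that
$$\delta_{w_{i-j}}\le(j+2)T\qquad\text{for all }0\le j<h,\tag{5}$$
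and set $L_w(\boldsymbol\delta)=1$ otherwise. This function is non-decreasing and depends only on $\boldsymbol\delta\wedge K$. Transmitting $w$ cyclically satisfies Eq. (5), with $i$ the last delivered position. Hence, $\bar L_{\rm opt}=0$.

**Blocks.** Partition the times from $MT$ onward into intervals of $nT$ slots. Split each interval into $T$ arithmetic progressions of $n$ times with difference $T$, called *blocks*.

Fix a schedule and a block. Measure time, AoI, and data in units of $T$, so that the block consists of $n$ consecutive times. A time interval of length $x$ carries at most $sx$ units. For $x\le h+1$,
$$\Delta_m(t)\le x\ \Longrightarrow\ \text{a full unit of modality }m\text{ is sent in }[t-x,t).\tag{6}$$

Call a time *good* if its error is zero, and call an index satisfying Eq. (5) a *witness*. Call the block *cheap* if fewer than $D$ of its times have error one. In Steps 1–3, assume that $w$ is spread and the block is cheap, and choose a witness for each good time.

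**Step 1: The witness cannot jump.** Let $t<t'$ be consecutive good times, so that $d=t'-t\le D$. Let their witnesses have cyclic distance $\ell$.

Suppose that $\ell\ge h$. The length-$h$ intervals ending at the two witnesses are disjoint and contain at least $(2-\theta/2)h$ distinct modalities. By Eq. (6), all are sent in $[t-h-1,t')$. Hence,
$$(2-\theta/2)h\le(2-\theta)(h+d+1).$$
This gives $d+1\ge\theta h/4$, contradicting $d\le D$.

Therefore, $\ell<h$. The length-$\ell$ intervals ending at the two witnesses are adjacent. By (a), they contain $2\ell$ distinct modalities, so
$$2\ell\le(2-\theta)(\ell+d+1).$$
It follows that $\theta\ell\le2(d+1)\le4d$. We can thus lift the witnesses to integers $\sigma(t)$, the first lying in $\{1,\dots,N\}$, such that
$$|\sigma(t')-\sigma(t)|\le J(t'-t)\qquad\text{for all good }t<t'\text{ in the block}.\tag{7}$$

**Step 2: The witness cannot linger.** Call a good time $t$ *slow* if $\sigma(t')-\sigma(t)\le(t'-t)/2$ for every later good time $t'$ in the block. Let $S$ be the number of slow times. We show that $S=\mathcal O(n/\log M)$.

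Let $k=\lfloor\sqrt M\rfloor$. For large $M$, we have $(J+1)k<h$. For each slow $t$ and each integer $2\le x\le k$, create a *demand* $(t,x)$ of weight $1/x$. It asks for one unit of modality $w_{\sigma(t)-x+2}$ during $[t-x,t)$. By Eqs. (5) and (6), every demand is met.

Consider data of one modality sent at an instant $\tau$, and all the demands to which it contributes. Their times lie in $(\tau,\tau+k]$. By Eq. (7), their positions $\sigma(t)-x+2$ differ by less than $(J+1)k$. These positions carry the same modality, so by (a) they coincide. Thus, $\sigma(t)-x$ is constant over these demands, and there is at most one demand for each $t$.

Let $(t_0,x_0)$ be one of them with the smallest $x$. An earlier demand has $t>\tau\ge t_0-x_0$. Since $t_0$ is slow, a later demand satisfies
$$t-t_0<t-\tau\le x=x_0+\sigma(t)-\sigma(t_0)\le x_0+\frac{t-t_0}{2},$$
so $t<t_0+2x_0$. There are therefore at most $3x_0$ such demands, and their total weight is at most 3.

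All demands lie in a time interval of length at most $n+k$. Summing over the data sent in this interval gives
$$S\sum_{x=2}^k\frac1x\le3s(n+k)\le12n,$$
which proves the claim.

**Step 3: The schedule reveals many entries of $w$.** We use a discrete form of Riesz's rising-sun argument. On the good times of the block, define
$$\psi(t)=\sigma(t)-t/2,\qquad\Psi(t)=\max_{t'\ge t}\psi(t').$$
Between consecutive good times $t<t'$, the function $\Psi$ decreases only if $t$ is slow. The decrease is then at most $\psi(t)-\psi(t')\le(J+1)(t'-t)$. The gaps following slow times have total length at most $S+D$.

Let $t_-$ and $t_+$ be the first and last good times. Then $t_+-t_-\ge n-D$, $\psi(t_-)\le\Psi(t_-)$, and $\psi(t_+)=\Psi(t_+)$. Hence,
$$\sigma(t_+)-\sigma(t_-)\ge\frac{n-D}{2}-(J+1)(S+D).\tag{8}$$

For each integer $p\in(\sigma(t_-),\sigma(t_+)]$, let $t(p)$ be the first good time with $\sigma(t(p))\ge p$. Call $p$ *revealed* if $t(p)-1$ is also good. In that case, $0\le\sigma(t(p))-p<J$, so
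$$w_p\in F(t(p)),\qquad\text{where }F(t)=\{m:\Delta_m(t)\le J+1\}.\tag{9}$$
By Eq. (6), $|F(t)|\le2(J+1)$.

Gaps of length at least two between consecutive good times have total length at most $2D$. At most $2JD$ of the positions $p$ are therefore not revealed. Since $J+1\le6/\theta$ and $D\le\theta^2M/48$, we have $3(J+1)D\le3M/8\le3n/40$. By Eq. (8) and Step 2, the number of revealed positions is at least
$$\frac n2-3(J+1)D-(J+1)S\ge\frac n3 .$$
They are distinct modulo $N$, because $\sigma(t_+)-\sigma(t_-)<Jn=N$.

**Step 4: Counting.** Fix a realization of the schedule, which is independent of $w$. This fixes the sets $F(t)$.

There are at most $2^n$ choices for the set of good times and $N$ choices for the first witness. A gap of length $d$ allows $2Jd+1\le(2J+1)^d$ increments of $\sigma$. In total, there are at most $N(4J+2)^n$ choices for the good times and $\sigma$.

Each choice determines the revealed positions and their times $t(p)$. If there are at least $n/3$ revealed positions, then by (b), Eq. (9) holds for all of them with probability at most $(3(J+1)/M)^{n/3}$. Hence,
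$$\mathbb P(w\text{ is spread and the block is cheap})\le N(4J+2)^n\left(\frac{3(J+1)}{M}\right)^{n/3}\le M^{-n/4}\le2^{-5B/4}.$$

Let $f_\pi(w)$ be the lower limit, as $r\to\infty$, of the expected fraction of cheap blocks in the first $r$ intervals under $\pi$. Fatou's lemma gives
$$\mathbb E\Big[\mathbf 1\{w\text{ is spread}\}\sum_{\pi\in\mathcal C}f_\pi(w)\Big]\le2^{-B/4}.$$
Some spread $w$ therefore has $f_\pi(w)\le2^{1-B/4}$ for every $\pi\in\mathcal C$. A block that is not cheap has total error at least $D$. For this $w$ and every $\pi\in\mathcal C$,
$$\bar L_\pi\ge(1-2^{1-B/4})\frac Dn=(1-o(1))\frac{\theta^2M\log M}{240B}.$$
This proves Eq. (3). ∎

## Appendix D: Proof of Theorem 3

The upper bound follows from Eq. (2).

For the lower bound, take $K=M$ and fix an integer $g\ge4$. Put
$$b=\lfloor M/g\rfloor,\qquad h=(g-1)b,\qquad n=\lceil(1+1/g)B/\log M\rceil.$$
Choose $g$ disjoint groups of $b$ modalities. Form a cyclic sequence $w$ from $gn$ independent *pieces*, where piece $i$ is a uniform permutation of group $i\bmod g$. Any $h$ consecutive entries are distinct. All pieces are different with probability at least $1-(gn)^2/b!$, which tends to 1 because $\log B=o(M\log M)$.

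Let $L_w(\boldsymbol\delta)=0$ if some $i$ satisfies $\delta_{w_{i-j}}\le j+1$ for all $0\le j<h$, and let $L_w(\boldsymbol\delta)=1$ otherwise. Then $\bar L_{\rm opt}=0$. At a good time $t\ge M$ with witness $i$, induction on $j$ shows that slot $t-j-1$ is used entirely by $w_{i-j}$. The last $h$ slots therefore spell a substring of $w$.

Assume that all pieces are different. A substring of length $2b$ contains a whole piece, recognizable as $b$ consecutive entries from one group. It thus determines its own position in $w$.

Consider a block of $n$ consecutive times with fewer than $h-2b$ errors. The substrings preceding two consecutive good times overlap in at least $2b$ slots, so they join into one substring of $w$. In particular, the middle $n-2M$ slots of the block spell a substring of $w$.

For a fixed realization of the schedule, there are $gnb$ possible starting positions. Each prescribes at least $(n-2M)/b-2$ whole pieces. The probability of such a match is at most
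$$gnb\,(b!)^{2-(n-2M)/b}=2^{-(1-o(1))n\log M}=o(2^{-B}),$$
where we used $n/M\to\infty$.

The averaging argument in Step 4 of Appendix C now gives
$$G(B,1)\ge(1-o(1))\frac{h-2b}{n}=\left(\frac{g-3}{g+1}-o(1)\right)\frac{M\log M}{B}.$$
Since $g$ is arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

Identify the modalities with $\mathbb Z_M$. Let $\Gamma$ be the digraph with vertices $v=(m;r_1,\dots,r_{M-2})$, where $1\le r_i\le q$, and edges
$$v\to(m+1;r,r_1,\dots,r_{M-3}),\qquad1\le r\le q.$$
It is the line digraph of the analogous multigraph with one fewer $r$-coordinate. That multigraph is strongly connected, has $Mq^{M-3}$ vertices, and has all in- and out-degrees equal to $q$.

By the BEST theorem [11], the number of Euler circuits of a connected Eulerian digraph is $\prod_x(\deg^+(x)-1)!$ times the number of spanning arborescences with a fixed root. Hence, $\Gamma$ has at least $((q-1)!)^{Mq^{M-3}}$ Hamiltonian cycles. For such a cycle $C$, let $r_C(v)$ be the value of $r$ on its edge leaving $v$.

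**Regular states.** For $1\le j\le q$, let $(v,j)$ denote the AoI vector with
$$\Delta_m=1,\qquad\Delta_{m-i}=1+j+r_1+\dots+r_{i-1}\quad(1\le i<M).$$
Call these states *regular*. They are distinct, and all their entries are below $K$. From $(v,j)$:

- sending $m$ leads to $(v,j+1)$ if $j<q$;
- sending $m+1$ leads to $(v',1)$, where $v'$ is the successor of $v$ with $r=j$;
- every other transition leads to an irregular state.

**The error function.** Give each irregular state error 2. Define $L_C$ on regular states by
$$\sum_{j=1}^rL_C(v,j)=\mathbf 1\{r\ne r_C(v)\},\qquad1\le r\le q.$$
An affine rescaling puts $L_C$ in $[0,1]$ without changing its optimal policies, so we work with the unscaled function. Following $C$ has average error zero.

Call a completed run $(v,1),\dots,(v,r)$ *wrong* if $r\ne r_C(v)$. In a maximal stretch of regular states, only the first run can start with $j>1$, and such a run costs at least $-1$. All other runs have non-negative cost, and wrong runs cost 1. The number of stretches is at most one more than the number of irregular times. Over any finite horizon, therefore,
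$$\text{total error}\ \ge\ \#\{\text{irregular times}\}+\#\{\text{wrong runs}\}-1.$$

Thus, the optimal value is zero. Under any optimal policy, irregular times and wrong runs have expected frequency zero. Such a policy spends all but a vanishing expected fraction of its time on complete traversals of $C$.

For any other Hamiltonian cycle $C'$, each of these traversals contains a run that is wrong for $C'$. No policy is therefore optimal for both $L_C$ and $L_{C'}$. The class must contain a different policy for every Hamiltonian cycle of $\Gamma$, which proves the theorem. ∎
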